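\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\bg}{\mathbf g}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}

\begin{document}
\title{Consistent estimation of the architecture of multilayer perceptrons\\ with no bound on the number of hidden units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the choice, by penalized likelihood, of the number of hidden units of a sigmoidal multilayer perceptron (MLP) in Gaussian regression. Earlier consistency theorems for this model need a prior bound on that number. We remove the bound and determine the cost of doing so. If the $k$-th unit is charged $c_n+Cd\log k$, where $d$ is the input dimension and $c_n$ tends to infinity arbitrarily slowly, then the maximizer over all architectures is consistent. It is strongly consistent if $\liminf c_n/\log\log n>1$. Both the order $\log k$ and the constant $1$ are optimal. The output weights may be unrestricted, and the bound on the hidden weights may tend to infinity. With bounded output weights, BIC is strongly consistent over all architectures. The proof rests on an exponential inequality for the likelihood ratio which holds at every width and does not depend on the sample size.
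\end{abstract}

\section{Introduction}
An MLP with redundant hidden units has a singular Fisher information, so the usual theory of information criteria does not cover it. Rynkiewicz \cite{R06} treated this difficulty for a compact parameter set and a known bound $M$ on the number of units. His theorem states that every penalty $p_n(k)=o(n)$ with diverging increments selects the true number with probability tending to one. The later papers \cite{R12,R16} treat more general noise and the limit law of the fitted sum of squares, again at bounded width. Some control of the weights is needed for results of this kind, because Fukumizu \cite{F03} showed that the likelihood ratio otherwise diverges.

The bound $M$ has been removed in other models. Csisz\'ar and Shields \cite{CS} did so for Markov chains. The closest result to ours is that of Gassiat and van Handel \cite{GvH}. They obtain strong consistency with penalties $\eta(k)\varpi(n)$, where $\varpi(n)/\log\log n\to\infty$, under a local bracketing entropy condition of dimension $\eta(k)$, and they verify this condition for location mixtures. For nonlinear regression, Mendes \cite{Me} recently proved consistency in probability of BIC among $o(\log n)$ candidate orders. He leaves open the MLP, strong consistency and the minimal penalty.

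The main result of this paper is that, for sigmoidal MLP, a surcharge of order $\log k$ on the $k$-th unit replaces the bound $M$, and that no smaller order does. The dependence of the penalty on $n$ can stay arbitrarily slow, as in \cite{R06}, and the Hannan--Quinn rate \cite{HQ} gives almost sure convergence. The obstacle is that units with output weights of opposite signs cancel to an order which grows with their number, so no expansion of fixed order describes the model. We use the complex poles of the transfer function to show that an expansion of order polynomial in $k$ is enough. The entropy of the model then involves only the logarithm of this order.

\section{The model}
\subsection{The regression function and its true number of units}
We write $|\cdot|$ for Euclidean norms. For $x\in\R^d$ and $k\geq0$, let
\[
F_\theta(x)=\beta+\sum_{i=1}^k a_i\phi(b_i+w_i^Tx),\qquad \phi=\tanh .
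\]
The logistic function gives the same model after a linear change of parameters. For $0<A\leq\infty$ and $B\geq2$, let
\[
\Theta_k=\{\theta:\ \beta\in\R,\ |a_i|\leq A,\ |b_i|\leq B,\ |w_i|\leq B\ \text{ for }1\leq i\leq k\}.
\]
No lower bound is imposed on $|w_i|$. Let $\G_k$ be the set of the functions $F_\theta$, $\theta\in\Theta_k$, when $A=\infty$. It is stable under multiplication by scalars.

The observations are i.i.d.\ pairs $(X_t,Y_t)$ with
\[
Y_t=F^0(X_t)+\eps_t,
\]
where $\eps_t$ is $\mathcal N(0,\sigma^2)$ and independent of $X_t$, and $F^0$ is an MLP function. As in \cite{R06}, $\sigma$ is known, and we rescale so that $\sigma=1$. Let $k^0$ be the least number of units which represents $F^0$, and let $\theta^0$ be such a representation. By minimality, $a_i^0\neq0$, $w_i^0\neq0$, and the $2k^0$ vectors $\pm(w_i^0,b_i^0)$ are distinct.

\subsection{The likelihood ratio}
Up to a constant, the log-likelihood is $l_n(\theta)=-\frac12\sum_{t\leq n}(Y_t-F_\theta(X_t))^2$. For a function $g$, write $\bg=(g(X_t))_{t\leq n}$, and write $\eps=(\eps_t)_{t\leq n}$. Put
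\[
\Lambda_n(k)=\sup_{\theta\in\Theta_k}l_n(\theta)-l_n(\theta^0),\qquad
Z_n(k)=\sup_{g\in\G_k,\ \bg\neq0}\frac{\langle\eps,\bg\rangle}{|\bg|}.
\]
With $g=F_\theta-F^0$, we have $l_n(\theta)-l_n(\theta^0)=\langle\eps,\bg\rangle-\frac12|\bg|^2$. So, as in \cite{G02,R16}, if $\theta^0\in\Theta_{k^0}$ then
\begin{equation}\label{basic}
\Lambda_n(k^0)\geq0,\qquad \Lambda_n(k)\leq\tfrac12Z_n(k+k^0)^2\leq\tfrac12|\eps|^2 .
\end{equation}
By continuity, all suprema can be taken over countable dense sets of parameters.

\section{Identification of the architecture among all widths}
Given a penalty $p_n$ with $p_n(0)=0$, let $\hat k$ be the smallest maximizer, over \emph{all} integers $k\geq0$, of
\[
T_n(k)=\sup\{l_n(\theta):\theta\in\Theta_k\}-p_n(k).
\]
Put $u_n(k)=\log k$ if $A=\infty$, and $u_n(k)=\min(\log k,\log\log n)$ if $A<\infty$. Our assumptions are as follows.
\begin{description}
\item[H-1:] $X$ has a Lebesgue density $q$, and $E\exp(|X|^\gamma)<\infty$ for some $\gamma\in(0,1]$.
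\item[H-2:] For each $k$, $p_n(k)/n\to0$. There is a sequence $c_n\to\infty$ such that, for large $n$,
\[
p_n(k)-p_n(k-1)\geq c_n+C_*\,d\,u_n(k)\qquad\text{for all }k\geq1 .
\]
\item[H-3:] Either $B$ is fixed, or $B=B_n$ is nondecreasing, $\log B_n=o(\min(c_n,\log\log n))$, and $p_n(k)=O(\sqrt n)$ for each $k$. In both cases $\theta^0\in\Theta_{k^0}$ for large $n$.
\end{description}
Under H-2, $T_n(k)\to-\infty$ as $k\to\infty$, so $\hat k$ exists for large $n$.

\begin{theorem}\label{main}
There is a constant $C_*$, depending only on $\gamma$, such that H-1, H-2 and H-3 imply the following.
\begin{itemize}
\item[(i)] $P(\hat k>k^0)\leq e^{-(1-o(1))c_n}$ and $\sum_nP(\hat k<k^0)<\infty$. In particular $\hat k\stackrel{P}{\to}k^0$.
\item[(ii)] If $\liminf c_n/\log\log n>1$, then $\hat k\to k^0$ almost surely.
\end{itemize}
\end{theorem}

Neither term of the penalty can be reduced.

\begin{theorem}\label{sharp}
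Let $F^0=0$, so that $k^0=0$. Let $0<A\leq\infty$ and $B\geq2$ be fixed.
\begin{itemize}
\item[(i)] There is a bounded, strictly positive density on $\R^2$ satisfying H-1 with the following property. If $p_n(k)\leq\frac1{25}k(\log k+\log\log n)$ for all $k\geq1$ and all large $n$, then $\liminf_nP(\hat k=k^0)=0$.
\item[(ii)] For every input density, if $\limsup p_n(1)/\log\log n<1$, then almost surely $\hat k\neq k^0$ infinitely often. If $A=\infty$ and $p_n(1)=c_n\to\infty$, then $P(\hat k\neq k^0)\geq e^{-(1+o(1))c_n}$.
\end{itemize}
\end{theorem}

\paragraph*{Remark}
Take $A=\infty$, any $c_n\uparrow\infty$ with $c_n=O(\sqrt n)$, and
\[
p_n(k)=c_n(k+\log k!),\qquad B_n=2+\min(c_n,\log\log n).
\]
This estimator is consistent for every MLP function $F^0$ and every input law satisfying H-1. It uses no prior information on the width, the weights or $\gamma$.

If $A<\infty$, Theorem \ref{main}(ii) covers BIC, $p_n(k)=\frac12k(d+2)\log n$, and even $p_n(k)=(C_*d+2)k\log\log n$. By Theorem \ref{sharp}(i), the penalty $\frac1{25}k\log\log n$ can fail even in probability, although it satisfies the penalty condition of \cite{R06}.

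We treat only the sigmoid, which is the application given in \cite{R06}. Also, H-1 asks more of the tails than the sixth moment assumed there. Section \ref{sec:opt} explains why no fixed moment suffices.

\paragraph*{Plan of the proof}
Theorem \ref{main} will follow from the next inequality, whose right-hand side does not involve $n$.

\begin{theorem}\label{ineq}
Assume H-1 and let $0<\lambda<1$. Choose $H\geq2$ so large that $E\exp((|X|/H)^\gamma)\leq2$ and $P(q(X)>e^H)\leq(1-\lambda)/144$. There is $C=C(\lambda,\gamma)$ such that, for all $n\geq1$, $k\geq1$ and $B\geq2$,
\[
E\exp\left(\tfrac\lambda2Z_n(k)^2\right)\leq(kdBH)^{Ckd}.
\]
\end{theorem}

Section \ref{sec:poles} bounds the cancellation between units. Section \ref{sec:repar} uses this bound to replace the model, up to a small \emph{relative} error, by one which is polynomial in its parameters. Theorems \ref{ineq}, \ref{main} and \ref{sharp} are then proved in this order. The letter $C$ denotes constants which depend at most on $\lambda$ and $\gamma$, and which may change from line to line.

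\subsection{Cancellation between hidden units}\label{sec:poles}
Let $\T_jf$ be the Taylor polynomial of $f$ at $0$ of degree less than $j$. Let
\[
\|\psi\|_r=\sup\{|\psi(u)|:\ |\Rea u|\leq r,\ |\Ima u|\leq3/2\}.
\]
Note that $\|\phi\|_r\leq\tan(3/2)<15$. Recovering units from their poles is an idea of Fefferman \cite{Fe}. We make it quantitative by an argument in the manner of Tur\'an's power sum method \cite{Tu}.

\begin{lemma}\label{key}
Let $\ell\geq\max(128,9k^2)$ be an integer and let $J=\ell^5$. Let $f(z)=\beta+\sum_{i\leq k}a_i\phi(b_i+w_iz)$ have real parameters with $|w_i|\leq1$ and $|b_i|\leq\ell$. Put $\mu=\max_{0\leq j\leq J}|f^{(j)}(0)|/j!$. Let $\psi$ be odd and holomorphic near the strip $|\Ima u|\leq3/2$, and put $f^\psi(z)=\sum_ia_i\psi(b_i+w_iz)$. Then, for $|\Ima z|\leq1$,
\[
|f^\psi(z)-\T_Jf^\psi(z)|\leq\big(J(1+|z|)\big)^{2J}\,\|\psi\|_{\ell+|z|+2}\ \mu .
\]
\end{lemma}

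\paragraph*{Proof}
Units with $w_i=0$ can be absorbed in $\beta$. Since $\phi$ and $\psi$ are odd, we may assume that all $w_i>0$.

\smallskip\noindent\emph{Step 1: groups of units.} Let $\delta=\ell^{-4}$. Order the numbers $\log w_i$, and cut the list into groups at each gap larger than $\delta$. For a group $e$ of $k_e$ units, put $\omega_e=\max_{i\in e}w_i$. For $i\in e$, put $\rho_i=w_i/\omega_e$, so that $-k\delta\leq\log\rho_i\leq0$. Define
\[
G_e(y,u)=\sum_{i\in e}\frac{a_i}{\rho_iy+b_i-u}=\frac{P_e(y,u)}{\prod_{i\in e}(\rho_iy+b_i-u)} .
\]
The polynomial $P_e$ has total degree less than $k_e$. Let $N_e$ be the sum of the moduli of its coefficients, so that $|P_e(y,u)|\leq N_e\max(1,|y|,|u|)^{k_e-1}$. We first prove that
\begin{equation}\label{claim}
N_e\,\omega_e^J\leq\ell^{2J}\mu\qquad\text{for every group }e.
\end{equation}

For each of the $k+1$ integers $j=\ell^4,2\ell^4,\dots,(k+1)\ell^4$, choose a group maximizing $N_e\omega_e^j$. Some group $c$ is chosen twice. Put $\tau_e=\omega_e/\omega_c$. Since $N_e\tau_e^j$ is monotone in $j$, there are $j_0\geq\ell^4$ and $j_1=j_0+\ell^4\leq J$ such that
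\begin{equation}\label{dom}
N_e\tau_e^j\leq N_c\qquad\text{for all }e\text{ and all }j_0\leq j\leq j_1 .
\end{equation}
Let $\nu$ be the largest modulus of the Taylor coefficients of $h(y)=f(y/\omega_c)$ of orders $j_0,\dots,j_1$. Then $\nu\omega_c^{j_1}\leq\mu$ and $N_e\omega_e^J\leq N_c\omega_c^{j_1}$. So (\ref{claim}) follows if we show that $N_c\leq\ell^{2J}\nu$.

\smallskip\noindent\emph{Step 2: removal of the distant poles.} For odd $m$, let $v_m=\mathrm i\pi m/2$. With symmetric summation, $\tanh v=\sum_m(v-v_m)^{-1}$. Hence $h(y)=\beta+\sum_m\sum_eG_e(\tau_ey,v_m)$. Let $R(y)=\sum_jR_jy^j$ be the part of this double sum with $|m|\leq\ell^2$.

If $|y|\leq|m|/2$, then $|\rho_iy+b_i-v_m|\geq|m|$, and so $|G_e(y,v_m)|\leq2^kN_e$. Let $j_0\leq j\leq j_1$. By Cauchy's estimate and (\ref{dom}), the $j$-th coefficient of $G_e(\tau_ey,v_m)$ has modulus at most $2^k(2/|m|)^jN_c$. Since $\sum_{|m|>\ell^2}(2/|m|)^j\leq(2/\ell^2)^j$, we get
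\begin{equation}\label{nup}
|R_j|\leq\nu':=\nu+k2^k(2/\ell^2)^{j_0}N_c\qquad(j_0\leq j\leq j_1).
\end{equation}

\smallskip\noindent\emph{Step 3: from coefficients to values.} The function $R$ is a sum of $W\leq\ell^3$ simple fractions $r_p/(y-p)$. Their poles, counted with repetition, are $p_{i,m}=(v_m-b_i)\omega_c/w_i$. Therefore
\[
R(y)-\T_{j_0}R(y)=y^{j_0}\sum_p\frac{r_p\,p^{-j_0}}{y-p}=\frac{y^{j_0}U(y)}{\prod_p(y-p)},\qquad\deg U<W.
\]
Near $0$ we have $U(y)=\prod_p(y-p)\cdot\sum_{j\geq0}R_{j_0+j}y^j$. So each coefficient of $U$ has modulus at most $\nu'\prod_p(1+|p|)$. Suppose that $|y|\leq4\ell$ and that $|y-p|\geq\ell^{-8}$ for all $p$. Then $1+|p|\leq\ell^{10}|y-p|$, and
\begin{equation}\label{val}
|R(y)-\T_{j_0}R(y)|\leq(4\ell)^{j_0}W(4\ell)^W\ell^{10W}\nu'\leq\ell^{13\ell^3}(4\ell)^{j_0}\nu'.
\end{equation}

\smallskip\noindent\emph{Step 4: isolation of the poles of $c$.} Call a group \emph{steep} if $\tau_e>2$. Call the units of the other groups \emph{ordinary}. The first $2k$ odd primes are at most $(2k+1)^2\leq\ell$. Say that an ordinary unit $i$ \emph{spoils} such a prime $m$ if
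\[
|\log(m'/m)-\log(w_i/\omega_c)|<(k+1)\delta\quad\text{for some odd }m'>0,\ m'\neq m.
\]
This forces $m'<3m$. Suppose that $i$ spoils two primes $m_1\neq m_2$. Then $m_1'm_2$ and $m_2'm_1$ are positive integers below $3\ell^2$ whose logarithms differ by less than $2\ell^{-3}$, so they are equal. Thus $m_1'/m_1$ is an odd integer other than $1$ and less than $3$, which is impossible. Hence at least $k$ of the $2k$ primes are unspoiled.

Fix an unspoiled $m$. Let $K_m$ be the smallest closed rectangle, with sides parallel to the axes, which contains the $p_{i,m}$, $i\in c$. It lies in $|y|\leq3\ell$. For $m'>0$,
\[
\log\frac{\Ima p_{i,m'}}{\pi m/2}=\log(m'/m)-\log(w_i/\omega_c).
\]
For the poles which define $K_m$, these numbers span an interval contained in $[0,k\delta]$. For any other pair $(i,m')$ with $i$ ordinary and $m'>0$, the number is at distance at least $\delta$ from that interval. This follows from the definition of the groups if $m'=m$, and from the choice of $m$ if $m'\neq m$. So all the other poles of ordinary units, including those with $m'<0$, are at vertical distance at least $\delta$ from $K_m$.

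Let $\Gamma$ be the boundary of the $s$-neighbourhood of $K_m$ in the maximum norm. Since $2W\ell^{-8}<\delta$, we can choose $s\in(0,\delta)$ so that $\Gamma$ is at distance at least $\ell^{-8}$ from all $W$ poles. The contour $\Gamma$ lies in $|y|\leq4\ell$. The only poles of ordinary units which it encloses are the $p_{i,m}$, $i\in c$.

Let $R^*$ be the contribution of the steep groups to $R$. For a steep group $e$, a point $y\in\Gamma$ and $|m'|\leq\ell^2$, (\ref{dom}) gives
\[
|G_e(\tau_ey,v_{m'})|\leq\frac{N_e(2\ell^2\tau_e)^{k_e}}{(\tau_e\ell^{-8}/2)^{k_e}}\leq(4\ell^{10})^k\,2^{-j_0}N_c .
\]
Together with (\ref{val}), this shows that on $\Gamma$
\[
|R-R^*-\T_{j_0}R|\leq S:=\ell^{13\ell^3}\left[(4\ell)^{j_0}\nu'+2^{-j_0}N_c\right].
\]
For $|y|=5\ell$, the residue theorem gives
\[
G_c(y,v_m)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{(R-R^*-\T_{j_0}R)(\zeta)}{y-\zeta}\,d\zeta .
\]
The length of $\Gamma$ is at most $32\ell$, so $|G_c(y,v_m)|\leq6S$. Hence $|P_c(y,v_m)|\leq6(8\ell)^kS$ for $|y|=5\ell$, and therefore for $|y|\leq1$.

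\smallskip\noindent\emph{Step 5: proof of (\ref{claim}).} Apply Lagrange interpolation in $u$ at the points $v_m$ of $k$ unspoiled primes. It gives $|P_c|\leq k(2\ell)^k\cdot6(8\ell)^kS$ on the unit bidisc. As $P_c$ has at most $k^2$ coefficients, $N_c\leq\ell^{7k}S$. Now insert (\ref{nup}) and use $4\ell\cdot2/\ell^2\leq1/2$:
\[
N_c\leq\ell^{15\ell^3}\left[(4\ell)^{j_0}\nu+2^{-j_0}N_c\right].
\]
Since $\ell\geq128$, we have $\ell^{15\ell^3}\leq2^{j_0-1}$. Thus $N_c\leq(8\ell)^{j_0}\nu\leq\ell^{2J}\nu$, as required.

\smallskip\noindent\emph{Step 6: conclusion.} Let $r=\ell+|z|+2$ and $F_e(y)=\sum_{i\in e}a_i\psi(b_i+\rho_iy)$, so that $f^\psi(z)=\sum_eF_e(\omega_ez)$. Let $|\Ima y|\leq1$ and $|y|\leq1+|z|$. Then $F_e(y)=-\frac1{2\pi\mathrm i}\oint G_e(y,u)\psi(u)\,du$, along the boundary of the rectangle which defines $\|\psi\|_r$. On this boundary $|\rho_iy+b_i-u|\geq1/2$. Therefore
\[
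|F_e(y)|\leq M_e:=(4r)^kN_e\|\psi\|_r .
\]
The Taylor coefficients of $F_e$ are then bounded by $M_e$. It follows that $|F_e(y)-\T_JF_e(y)|\leq(J+1)M_e|y|^J$, directly if $|y|\geq1$ and by the maximum principle if $|y|\leq1$. Take $y=\omega_ez$, sum over $e$ and use (\ref{claim}). This gives the bound $k(J+1)(4r)^k\ell^{2J}|z|^J\|\psi\|_r\mu$, which is at most the stated one. $\blacksquare$

\subsection{Polynomial reparameterization of the model}\label{sec:repar}
We need a classical fact. For $r,\kappa\geq1$ there is an odd real polynomial $\varphi$ such that
\begin{equation}\label{cheb}
\|\phi-\varphi\|_r\leq e^{-\kappa},\qquad\deg\varphi\leq Cr(\kappa+\log r).
\end{equation}
Indeed, consider the ellipses with foci $\pm10r$ and minor semi-axes $1.52$ and $1.55$. The first contains the rectangle defining $\|\cdot\|_r$, and $\phi$ is bounded inside the second. So the Chebyshev series of $\phi$ on $[-10r,10r]$, cut at degree $m$, has error at most $Cre^{-m/(Cr)}$ inside the first.

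In the setting of Theorem \ref{ineq}, put
\[
\Delta=kdBH,\quad p=k(d+3)+1,\quad\alpha=\frac{1-\lambda}{48},\quad R_0=H\Big(\log\frac6\alpha\Big)^{1/\gamma},\quad\|g\|=\sup_{|x|\leq R_0}|g(x)|.
\]
By Markov's inequality, $P(|X|>R_0)\leq\alpha/3$. To a network $g\in\G_k$ we attach the enlarged parameter $\vartheta=(\beta,(a_i,w_i,b_i,\phi(b_i))_{i\leq k})\in\R^p$.

\begin{lemma}\label{repar}
There is $D\in[1,\Delta^C]$ such that every $g\in\G_k$ with $\|g\|=1$ satisfies:
\begin{itemize}
\item[(a)] $|g(x)|\leq(2+|x|)^D$ for all $x\in\R^d$;
\item[(b)] the set $\{x:|x|\leq R_0,\ |g(x)|\leq e^{-D}\}$ has Lebesgue measure at most $\alpha e^{-H}/3$.
\end{itemize}
Moreover, for all $R,\kappa\geq1$ there is a polynomial $\Pi(x,\vartheta)$ of degree at most $(\Delta R\kappa)^C$, the same for all these $g$, such that:
\begin{itemize}
\item[(c)] $|g(x)-\Pi(x,\vartheta)|\leq e^{-\kappa}$ for $|x|\leq R$.
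\end{itemize}
\end{lemma}

\paragraph*{Proof}
First let $f$ be as in Lemma \ref{key}. The choice $\psi=\phi$ gives
\begin{equation}\label{growth}
|f(z)|\leq\big(J(1+|z|)\big)^{3J}\mu\qquad(|\Ima z|\leq1).
\end{equation}
Let $I\subset[-\frac1{10},\frac1{10}]$ have measure $s>0$. Choose $m=J^2$ points of $I$ at mutual distances at least $s/(2m)$, and interpolate $f$ at these points. On $|z|\leq\frac1{10}$, the interpolating polynomial is bounded by $(m/s)^m\sup_I|f|$. By Hermite's formula on the unit circle and (\ref{growth}), the error there is at most $2\cdot4^{-m}(2J)^{3J}\mu$. Also $\mu\leq10^J\sup_{|z|\leq1/10}|f|$, and $2\cdot10^J4^{-m}(2J)^{3J}\leq\frac12$. Hence
\begin{equation}\label{remez}
\mu\leq(J/s)^{3J^2}\sup_I|f| .
\end{equation}

Now take $\ell=\lceil\max(128,9k^2,B(1+R_0))\rceil$, so that $J\leq\Delta^C$. Lemma \ref{key} applies to $f(z)=g(x_0+zv/B)$ whenever $|x_0|\leq R_0$ and $|v|=1$. For $x_0=0$, (\ref{remez}) gives
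\begin{equation}\label{mu}
\mu\leq(5J)^{3J^2}\|g\| .
\end{equation}
With (\ref{growth}) at $z=B|x|$, this proves (a) when $D$ is a large enough power of $\Delta$.

For (b) we reduce to a line, as Brudnyi and Ganzburg \cite{BG} do for polynomials. Suppose that the set in (b) has larger measure. Let $|g(x^*)|=1$ with $|x^*|\leq R_0$. In polar coordinates at $x^*$, some line through $x^*$ meets the set in length at least $\alpha e^{-H}(2R_0)^{1-d}/C$. Cut the corresponding chord of the ball into at most $21R_0B$ pieces of length at most $1/(10B)$. Take $x_0$ in the piece which carries most of the set, and take $v$ along the line. Then $|f|\leq e^{-D}$ on a set $I\subset[-\frac1{10},\frac1{10}]$ whose measure satisfies $\log(1/s)\leq\Delta^C$. By (\ref{growth}) and (\ref{remez}),
\[
1=|g(x^*)|\leq\big(J(1+2R_0B)\big)^{3J}(J/s)^{3J^2}e^{-D}.
\]
This is false when $D$ is a large enough power of $\Delta$.

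For (c), write $g^\psi(x)=\sum_ia_i\psi(b_i+w_i^Tx)$, and let $\T_J$ refer to total degree in $x$. With $\varphi$ as in (\ref{cheb}), put
\[
\Pi(\cdot,\vartheta)=\T_Jg+g^\varphi-\T_Jg^\varphi .
\]
Since $\phi^{(j)}$ is a polynomial of degree $j+1$ in $\phi$, this is a polynomial in $(x,\vartheta)$ of degree at most $C(J+\deg\varphi)$. We have $g-\Pi=g^{\phi-\varphi}-\T_Jg^{\phi-\varphi}$, and $\T_J$ commutes with restriction to lines through $0$. So Lemma \ref{key} and (\ref{mu}) give, for $|x|\leq R$,
\[
|g(x)-\Pi(x,\vartheta)|\leq\big(J(1+BR)\big)^{2J}(5J)^{3J^2}\|\phi-\varphi\|_{\ell+BR+2}.
\]
By (\ref{cheb}), this is at most $e^{-\kappa}$ for some $\varphi$ of degree at most $(\Delta R\kappa)^C$. $\blacksquare$

\subsection{The likelihood ratio inequality}
We use Warren's theorem \cite{Wa} in the form given in \cite{GJ}: if $N\geq p$, then $N$ real polynomials of degree at most $m$ in $p$ variables take at most $(8emN/p)^p$ sign patterns in $\{-,0,+\}^N$. The next lemma is of a standard kind; see \cite{ZK} for related covering bounds.

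\begin{lemma}\label{ent}
(a) Let $\Phi:\R^p\to\R^n$ be polynomial of degree at most $m$, where $m\geq2$, and let $0<\eta\leq1$. An $\eta$-separated set of vectors $\Phi(\vartheta)/|\Phi(\vartheta)|$ has at most $(m/\eta)^{Cp}$ elements.

(b) Let $\mathbb S$ be a subset of the unit sphere of $\R^n$, and let $L\geq2$, $v\geq1$. Suppose that, for $0<\eta\leq1$, its $\eta$-separated subsets have at most $(L/\eta)^v$ elements. Then $Z=\sup_{s\in\mathbb S}\langle\eps,s\rangle_+$ satisfies $Ee^{\lambda Z^2/2}\leq L^{Cv}$.
\end{lemma}

\paragraph*{Proof}
(a) Let the set have $M$ elements. A Gaussian random hyperplane through $0$ separates two given elements with probability at least $\eta/\pi$. So there are $N=p+\lceil2\pi\eta^{-1}\log M\rceil$ hyperplanes which together separate all pairs. By Warren's theorem, $x=p^{-1}\log M$ satisfies $e^x\leq8em(2+2\pi x/\eta)$. Hence $x\leq C\log(m/\eta)$.

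(b) Dudley's entropy bound gives $(EZ)^2\leq Cv\log L$. Gaussian concentration gives $P(Z>EZ+u)\leq e^{-u^2/2}$ for $u>0$ (see \cite{BLM} for both). It remains to use $\lambda Z^2\leq\frac{1+\lambda}2(Z-EZ)_+^2+C(EZ)^2$. $\blacksquare$

\begin{lemma}\label{small}
Let $\Omega_n$ be the event that $|\bg|\geq\frac15\sqrt n\,e^{-D}\|g\|$ for all $g\in\G_k$. If $n\geq Cp\log\Delta$, then $P(\Omega_n^c)\leq(1-\lambda)^{n/2}$.
\end{lemma}

\paragraph*{Proof}
It is enough to consider a countable dense family of $g$ with $\|g\|=1$. Take $\Pi$ from Lemma \ref{repar}(c) with $R=R_0$ and $e^{-\kappa}=e^{-D}/3$. Put
\[
S_g=\{x:|x|>R_0\}\cup\{x:|\Pi(x,\vartheta)|\leq\tfrac23e^{-D}\}.
\]
By Lemma \ref{repar}(b) and the choice of $H$ and $R_0$, we have $P(X\in S_g)\leq\alpha$. Outside $S_g$ we have $|g|\geq e^{-D}/3$. So $\Omega_n$ holds unless some $S_g$ contains $m=\lceil n/2\rceil$ of the inputs.

We now symmetrize as in \cite{VC}, with a sample extended to size $N=\lceil m/\alpha\rceil$. Suppose that some $S_g$ contains $X_1,\dots,X_m$. By Markov's inequality, with conditional probability at least $\frac12$, this set contains at most $3m$ of $X_1,\dots,X_N$. By Warren's theorem, the sets $S_g$ have at most $(\Delta^CN/p)^p$ traces on these $N$ points. Under a random permutation of the points, a given trace of size at most $3m$ contains the first $m$ with probability at most $(3m/N)^m\leq(3\alpha)^m$. There are at most $2^n$ ways to choose $m$ inputs among $n$. Hence, for $n\geq Cp\log\Delta$,
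\[
P(\Omega_n^c)\leq2^n\cdot2(\Delta^CN/p)^p(3\alpha)^{n/2}\leq4^n(3\alpha)^{n/2}=(1-\lambda)^{n/2}.\qquad\blacksquare
\]

\paragraph*{Proof of Theorem \ref{ineq}}
Write $Z=Z_n(k)$, and let $E_X$ denote expectation given the inputs. Since $0\leq Z\leq|\eps|$, we always have $E_Xe^{\lambda Z^2/2}\leq(1-\lambda)^{-n/2}$. This settles the case $n<Cp\log\Delta$. For larger $n$, it shows with Lemma \ref{small} that $\Omega_n^c$ contributes at most $1$ to the expectation.

Fix inputs in $\Omega_n$. Put $K=\frac1n\sum_t\exp((|X_t|/H)^\gamma)\geq1$. Given $0<\eta\leq1$, let $\kappa=D+\log(100K/\eta)$. Choose $R\leq(\Delta\kappa)^C$ such that
\[
(2+r)^{2D}\leq e^{-3\kappa}\exp((r/H)^\gamma)\qquad\text{for all }r\geq R.
\]
Take $\Pi$ from Lemma \ref{repar}(c), and define the polynomial map $\Phi(\vartheta)=(\Pi(X_t,\vartheta)\mathbf 1_{|X_t|\leq R})_{t\leq n}$. If $\|g\|=1$, then Lemma \ref{repar}(a),(c) and the definition of $\Omega_n$ give
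\[
|\bg-\Phi(\vartheta)|^2\leq ne^{-2\kappa}+nKe^{-3\kappa}\leq2ne^{-2\kappa}\leq(\eta/8)^2|\bg|^2 .
\]
So $\bg/|\bg|$ is within $\eta/4$ of $\Phi(\vartheta)/|\Phi(\vartheta)|$. By Lemma \ref{ent}(a), an $\eta$-separated set of vectors $\bg/|\bg|$ has at most $(\Delta(1+\log K)/\eta)^{Cp}$ elements. By Lemma \ref{ent}(b),
\[
E_Xe^{\lambda Z^2/2}\leq\big(\Delta(1+\log K)\big)^{s},\qquad s=Cp .
\]
Finally, $y^s\leq s^se^y$ for $y\geq0$, and $EK\leq2$. So $E(1+\log K)^s\leq2es^s$. Since $p\leq5kd\leq5\Delta$, the theorem follows. $\blacksquare$

\subsection{Consistency of the estimator}
We prove Theorem \ref{main}. Throughout, $n$ is so large that $\theta^0\in\Theta_{k^0}$.

\paragraph*{Overestimation}
By (\ref{basic}), $\hat k=k>k^0$ implies $\Lambda_n(k)\geq p_n(k)-p_n(k^0)$. If $A=\infty$, or if $k\leq\log n$, this difference is at least $\pi_k(c_n)$, where
\[
\pi_k(c)=(k-k^0)c+C_*d\log(k!/k^0!).
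\]

Fix $B$ for the moment. Then $\Lambda_n(k)/n$ is an integrable supremum of empirical means over a fixed class of functions. It is therefore a reverse submartingale for the exchangeable filtration, a device developed in \cite{MR}. Doob's inequality gives, for $\rho\geq1$ and $s>0$,
\[
P\Big(\max_{N\leq n\leq\rho N}\Lambda_n(k)\geq s\Big)\leq e^{-\lambda s/\rho}\,Ee^{\lambda\Lambda_N(k)} .
\]
We use this with an arbitrary $\lambda<1$ for $k=k^0+1$, and with $\lambda=\frac12$ for $k\geq k^0+2$. In the second case, (\ref{basic}) and Theorem \ref{ineq} bound the expectation by $(kdBH)^{C_1kd}$, where $C_1$ depends only on $\gamma$. Take $C_*\geq4C_1$ and $\rho\leq\frac32$. Then
\[
\sum_k(kdH)^{C_1kd}(k!)^{-C_*d/(2\rho)}<\infty .
\]
Let $c\to\infty$ with $\log B=o(c)$. Then $B^{Ckd}=e^{o(c)(k-k^0)}$ uniformly in $k>k^0$. Summing over $k$, we obtain, uniformly in $N$,
\begin{equation}\label{over}
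P\big(\exists n\in[N,\rho N],\ \exists k>k^0:\ \Lambda_n(k)\geq\pi_k(c)\big)\leq e^{-(\lambda/\rho-o(1))c}.
\end{equation}

For (i), take $\rho=1$, $N=n$, $c=c_n$, and let $\lambda$ approach $1$. For (ii), choose $\rho\in(1,\frac32]$ with $c_n\geq\rho^3\log\log n$ for large $n$. Take $\lambda=1/\rho$ and $c=\rho^3\log\log N$. If $B$ varies, use its value at time $\lfloor\rho N\rfloor$, which can only increase $\Lambda_n(k)$. The bound (\ref{over}) becomes $(\log N)^{-\rho+o(1)}$. It is summable along $N=\lceil\rho^j\rceil$, and the Borel--Cantelli lemma applies.

It remains to treat $k>\log n$ when $A<\infty$. For large $n$ we then have $p_n(k)-p_n(k^0)\geq2c_n+\frac12C_*dk\log\log n$. Put
\[
K'=1+\max_{t\leq n}(|X_t|/H)^\gamma .
\]
In $g=F_\theta-F^0$, replace $\phi$ by a polynomial from (\ref{cheb}) with error at most $(2kAn)^{-1}$ on $|u|\leq B(1+\max_t|X_t|)$. For $k<n$ its degree is at most $(K'\log n)^C$. The new vector $\tilde\bg$ is a polynomial function of at most $Ckd$ parameters, and $|\bg-\tilde\bg|\leq n^{-1/2}$. Only those $g$ with $|\eps-\bg|\leq|\eps|$ matter in $\Lambda_n(k)$. Hence
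\[
\Lambda_n(k)\leq\tfrac12\tilde Z^2+n^{-1/2}|\eps|+1,\qquad\tilde Z=\sup\langle\eps,\tilde\bg\rangle_+/|\tilde\bg| .
\]
Lemma \ref{ent} with $\lambda=\frac34$, followed by H\"older's inequality, gives $E_Xe^{\Lambda_n(k)/2}\leq(K'\log n)^{Ckd}$. For $k\geq n$ the same bound follows from (\ref{basic}).

We have $P(K'>1+3\log n+c_n)\leq2n^{-2}e^{-c_n}$. Off this event, for large $n$,
\[
E_Xe^{\Lambda_n(k)/2}\leq(c_n\log n)^{C_2kd},
\]
where $C_2$ depends only on $\gamma$. Take $C_*\geq4C_2+4$. The penalty difference in fact contains the term $(k-k^0)c_n$, and for large $n$ and $k>\log n$ we have $\frac12(k-k^0)c_n\geq c_n+C_2kd\log c_n$. Markov's inequality therefore gives
\[
P(\hat k>\log n)\leq e^{-c_n}\Big(2n^{-2}+\sum_{k>\log n}(\log n)^{-k}\Big).
\]
This is $o(e^{-c_n})$ and is summable in $n$, so it affects neither (i) nor (ii).

\paragraph*{Underestimation}
Let $k^0\geq1$. We use Sections \ref{sec:repar} and 3.3 with $2k^0$ units and $\lambda=\frac12$. Here $C'$ denotes constants which may depend on $F^0$ and on the input law, but not on $B$ or $n$. Since the output weights may be unbounded, we must check that smaller networks cannot approach $F^0$. We claim that
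\begin{equation}\label{sep}
\|F_\theta-F^0\|\geq\exp(-C'B^{C'})\qquad\text{for all }\theta\in\Theta_k,\ k<k^0 .
\end{equation}

Choose a unit vector $v$ and $\eta\in(0,1]$ such that all $|v^Tw_i^0|\geq\eta$, and such that the points $\pm(v^Tw_i^0,b_i^0)$ are more than $2\eta$ apart. Let $\xi_i=(s_i,b_i)=(v^Tw_i,b_i)$ run over all the units of $g=F_\theta-F^0$, with output weights $a_i$. Since $k<k^0$, some true unit, say $\xi_1$, is at distance at least $\eta$ from all $\pm\xi_i$, $i\neq1$.

Apply Lemma \ref{key} to $g(zv/B)$ with $\psi(u)=u^j$, where $j$ is odd. Cauchy's estimate for the coefficient of $z^r$, together with (\ref{mu}), gives
\[
\Big|\sum_ia_is_i^rb_i^{j-r}\Big|\leq B^r(2J)^{2J}(\ell+5)^j(5J)^{3J^2}\|g\|\qquad(J\leq r\leq j).
\]
For $\xi=(s,b)$, put $Q(\xi)=s^{2J+1}\prod_{i\neq1}|\xi-\xi_i|^2|\xi+\xi_i|^2$. This polynomial is odd, so it is a combination of the monomials above. Its degree is at most $2J+1+8k^0$, and the sum of the moduli of its coefficients is at most $(CB)^{8k^0}$. It vanishes at every $\xi_i$ with $i\neq1$. Since $J\leq C'B^5$,
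\[
|a_1|\,\eta^{2J+1+8k^0}\leq\Big|\sum_ia_iQ(\xi_i)\Big|\leq\exp(C'B^{C'})\|g\| .
\]
This proves (\ref{sep}).

On $\Omega_n$ we therefore have $|\bg|^2\geq\tau n$, with $\tau=\exp(-C'B^{C'})$. Let $Z=Z_n(2k^0)$. Since $Z|\bg|-\frac12|\bg|^2\leq Z^2-\frac14|\bg|^2$, we get $\Lambda_n(k)\leq Z^2-\tau n/4$ for all $k<k^0$. On the other hand, $\hat k=k<k^0$ implies $\Lambda_n(k)\geq-p_n(k^0)$. By H-3, $\tau=n^{-o(1)}$ and $p_n(k^0)=o(\tau n)$. Lemma \ref{small} and Theorem \ref{ineq} give $P(\hat k<k^0)\leq2^{-n/2}+e^{-\tau n/20}$ for large $n$. This is summable, and Theorem \ref{main} is proved. $\blacksquare$

\subsection{Optimality of the penalty}\label{sec:opt}
\paragraph*{Proof of Theorem \ref{sharp}(i)}
As in \cite{F03}, we fit the noise with differences of two units. Here the weights stay bounded. The differences act on rare distant inputs, and we combine them so that they cancel on all the other inputs.

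Let $r_1=10$ and $r_{j+1}=r_j^{13}$. For each $r=r_j$, put $N=r^6$, and spread the mass $e^{-r}$ uniformly over the unit discs $D_l$ with centres $(N^2,(l-\frac12)N)$, $1\leq l\leq N$. Give the remaining mass to the standard Gaussian law. The discs of level $r$ lie in $|x|\leq2r^{12}$. So H-1 holds with $\gamma=1/13$, and the discs of the earlier levels lie in $|x|\leq r$.

Let $r=r_j\to\infty$, and take $n=\lceil r^{12}e^r\rceil$ and $s=r^5$. Let $n_l$ be the number of inputs in $D_l$, and put $\xi_l=n_l^{-1/2}\sum_{X_t\in D_l}\eps_t$. Given inputs for which all $n_l>0$, the $\xi_l$ are independent standard Gaussian variables. By binomial and Gaussian tail bounds, the following hold with probability tending to one:
\begin{itemize}
\item every $n_l\geq r^6/2$, and every input outside $D_1,\dots,D_N$ satisfies $|X_t|\leq r$;
\item $|\eps|^2\leq2n$ and $\max_l\xi_l^2\leq14\log r$;
\item the set $S$ of the $s$ indices with the largest $|\xi_l|$ satisfies $\min_{l\in S}\xi_l^2\geq\log r$.
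\end{itemize}
For the last point, note that $NP(\xi_l^2\geq\log r)=r^{11/2-o(1)}$, which is much larger than $s$.

Define
\[
\psi_l(x)=\tfrac12\Big[\phi\Big(x_2-\frac{l-1}Nx_1\Big)-\phi\Big(x_2-\frac lNx_1\Big)\Big].
\]
On $D_{l'}$ we have $|\psi_l-\mathbf 1_{l=l'}|\leq Ce^{-N}\leq e^{-2r}$. On $|x|\leq r$, by (\ref{cheb}), $\psi_l$ is within $e^{-2r}$ of a polynomial $\tilde\psi_l$ in two variables of degree at most $Cr^2$. The space
\[
V=\Big\{c\in\R^S:\ \sum_{l\in S}c_ln_l^{-1/2}\tilde\psi_l=0\Big\}
\]
has codimension at most $Cr^4$. Let $c$ be the orthogonal projection of $\xi_S=(\xi_l)_{l\in S}$ on $V$. Given the inputs and the $|\xi_l|$, the space $V$ is fixed and the signs of the $\xi_l$ are independent and uniform. So the conditional mean of $|\xi_S-c|^2$ is at most $Cr^4\max_l\xi_l^2$. Hence
\[
(1-o_P(1))\,s\log r\leq|c|^2\leq14\,s\log r .
\]

The network $g=\sum_{l\in S}c_ln_l^{-1/2}\psi_l$ has $k=2s$ units. Its biases vanish, its hidden weights have norm at most $\sqrt2$, and its output weights tend to $0$ uniformly. So its parameter lies in $\Theta_k$. Let $g_*=\sum_{l\in S}c_ln_l^{-1/2}\mathbf 1_{D_l}$. Then $\langle\eps,\bg_*\rangle=|\bg_*|^2=|c|^2$, and $|g-g_*|\leq se^{-2r}$ at every input. Since $nse^{-2r}\to0$,
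\[
\Lambda_n(k)\geq\tfrac12|c|^2-o(1)\geq\left(\tfrac14-o_P(1)\right)k\log r .
\]
But $\Lambda_n(0)=O_P(1)$ and $p_n(k)\leq(\frac6{25}+o(1))k\log r$. So $T_n(k)>T_n(0)$ with probability tending to one along this sequence of sample sizes. $\blacksquare$

\paragraph*{Proof of Theorem \ref{sharp}(ii)}
Regress $Y$ linearly on $1$ and $\phi(x_1)$, and let $\xi_n$ be the estimated slope divided by its conditional standard deviation. Then $\xi_n$ is standard Gaussian. We have $\Lambda_n(1)-\Lambda_n(0)\geq\xi_n^2/2$ whenever the slope is at most $A$ in modulus. This always holds if $A=\infty$, and otherwise it holds almost surely for large $n$. By the law of the iterated logarithm, $\limsup\xi_n^2/(2\log\log n)=1$ almost surely, which gives the first claim. The Gaussian tail gives the second. $\blacksquare$

\paragraph*{Remark}
The divergence mechanism of \cite{F03} shows that H-1 cannot be replaced by a moment condition, even at bounded width. Let $d=2$, $F^0(x)=\phi(1+x_2)$ and $q(x)\propto(1+|x|^2)^{-m}$, with $m\geq5$. All moments of order less than $2m-2$ are finite. Put
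\[
g_h(x)=\sum_{i=0}^m(-1)^{m-i}\binom mi\phi(1+x_2+ihx_1).
\]
As $h\to0$, $h^{-m}g_h$ tends pointwise to $x_1^m\phi^{(m)}(1+x_2)$, which is not in $L^2(q)$. By Fatou's lemma, $e_h=g_h/\|g_h\|_{L^2(q)}$ tends to $0$ pointwise, hence weakly in $L^2(q)$. So arbitrarily many of the $e_h$ are nearly orthogonal. The network $F^0+ag_h$ has $m+1$ units, and maximizing over small $a$ gives a log-likelihood ratio $\frac1{2n}(\sum_t\eps_te_h(X_t))^2+o_P(1)$. By the central limit theorem, $\Lambda_n(m+1)\to\infty$ in probability. On a compact parameter set $\Lambda_n(1)=O_P(1)$, because the one-unit model is regular at $F^0$ \cite{F96}. A penalty which diverges slowly enough is therefore inconsistent. The case $m=5$ shows that, when the output weights may have either sign, the theorem of \cite{R06} also needs more than six moments.

\section{Conclusion}
The number of hidden units of a sigmoidal MLP can be estimated consistently without knowing a bound on the width or on the weights. The penalty may grow arbitrarily slowly with the sample size, provided that it grows like $k\log k$ with the width. Over the input laws considered, this order cannot be lowered, and neither can the threshold $\log\log n$ for almost sure convergence. With bounded output weights, BIC is strongly consistent when it is maximized over all architectures. We have not determined whether the factor $\log k$ is needed for particular input laws, such as the uniform or the Gaussian.

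\end{document}
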